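\documentclass[final,twocolumn,twoside]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\real}{\mathbb{R}}
\newcommand{\ones}{\mathbf{1}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\J}{\mathcal{J}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\cO}{\mathsf{O}}
\newcommand{\cP}{\mathsf{P}}
\newcommand{\cQ}{\mathsf{Q}}
\newcommand{\cR}{\mathsf{R}}
\newcommand{\cS}{\mathsf{S}}
\newcommand{\cU}{\mathsf{U}}
\newcommand{\cW}{\mathsf{W}}
\newcommand{\cX}{\mathsf{X}}
\newcommand{\cZ}{\mathsf{Z}}
\renewcommand{\labelenumi}{(\roman{enumi})}

\begin{document}

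\title{Local Filtering Without Adversarial Nodes: Convergence, Oscillation, and Undecidability}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Local Filtering dynamics of Sundaram and Gharesifard bring the regular nodes of a robust network to consensus within the convex hull of their minimizers, although an adversary can keep the consensus value moving forever. We ask whether this value converges when there is no adversary. The answer depends on what a node does with the weight of the values it discards. If the node keeps that weight for itself, the dynamics always converge. For strictly convex functions we also find the exact interval over which adversaries can steer them. If any of the weight goes to the retained neighbors, there are adversary-free networks whose consensus value sweeps almost the entire convex hull infinitely often. Under the standard rule of averaging the retained values equally, this happens even on undirected graphs. Under that rule the adversary-free dynamics on directed graphs can also simulate arbitrary computations, with quadratic functions and harmonic step-sizes. Their convergence is therefore undecidable, and their limit can be an uncomputable number.
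\end{abstract}

\section{Introduction}

In consensus-based distributed optimization, each node alternates between averaging with its neighbors and taking a subgradient step on a private convex function \cite{NOP}. Sundaram and Gharesifard \cite{SG} made this scheme resilient by letting each node discard the most extreme values in its neighborhood, as in the W-MSR consensus algorithm \cite{LZKS}. They proved that on sufficiently robust graphs the resulting {\it Local Filtering (LF) dynamics} reach consensus within the convex hull of the regular nodes' minimizers. They also gave an example in which one malicious node makes the consensus value oscillate forever.

The other guarantees that we know for such filters are mainly of two kinds. The first kind confines the states to a region, such as a set of minimizers of reweighted objectives \cite{SV21,SV15} or a ball around the optimizer \cite{KS}. The second kind gives exact optimization when the local functions are sufficiently redundant \cite{GDV,ZLVL}. The survey \cite[Remark 13]{PMS} lists the lack of convergence as an effect of adversarial actions and the choice of step-sizes.

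However, the filter is active whether or not anyone is attacking. It is thus natural to ask: {\it do the LF dynamics converge when every node is honest, and if so, to what?} It is observed in \cite[Section III-A]{SG} that externally imposed switching of the weights can cause oscillations. We are not aware of any work asking whether the switching generated by the filter itself can do so.

\subsection*{Statement of Contributions}

Our first contribution concerns {\it fixed} weights, where the weight of a discarded value is returned to the node's own state. We prove that without adversaries the states converge to a point. This requires no smoothness, strict convexity, redundancy, or square-summability of the step-sizes. With adversaries and strictly convex functions, we replace the outer bounds of \cite{SG,SV15} by an exact answer: the possible limit sets are precisely the closed subintervals of an explicit interval $[y^-,y^+]$.

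Our second contribution shows that fixed weights are necessary. Every rule that passes some of the discarded weight to the retained neighbors oscillates on some adversary-free network, over all but an arbitrarily small fraction of the convex hull of the minimizers. This includes the equal-weight rule suggested in \cite{LZKS}, for which the network can be taken undirected.

Our third contribution determines how complicated the equal-weight dynamics can be. With rational data, functions $\frac12(x-c_i)^2$ and no adversaries, the possible limits are exactly the limit-computable real numbers, and deciding convergence is $\Pi^0_3$-complete. In particular, no computable test on the graph and the data characterizes convergence.

The first contribution uses the ergodic equation of nonlinear Perron--Frobenius theory \cite{GG,AGH}. The closest precedent for the third is Chazelle's proof that state-dependent averaging systems can be Turing-complete \cite{Chazelle}. We borrow from it the use of negated copies of nodes and of a common shrinking scale. There, the switching rule is designed as part of the simulation. Here it is prescribed by the algorithm, and only the graph and the data can be chosen.

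\subsection*{Organization}
Section~\ref{sec:notation} fixes notation and Section~\ref{sec:review} recalls the LF dynamics. Sections~\ref{sec:fixed}, \ref{sec:osc} and \ref{sec:undec} contain the three contributions. Section~\ref{sec:future} lists open questions, and the Appendix contains the simulation argument.

\section{Mathematical Notation and Terminology}\label{sec:notation}

We write $\ones$ for the all-ones vector, $\|\cdot\|$ for the maximum norm, and $z_+=\max\{z,0\}$. Inequalities between vectors are entrywise. The bracket $[E]$ equals $1$ if the statement $E$ holds and $0$ otherwise. ``Eventually'' means for all sufficiently large $t$.

Graphs are directed unless stated otherwise, and $d_i$ is the in-degree of node $i$. A set of nodes is {\it $r$-reachable} if one of its nodes has at least $r$ in-neighbors outside it. A graph is {\it $r$-robust} if, of any two disjoint nonempty sets, at least one is $r$-reachable. It is {\it $(r,s)$-robust} if, for any two such sets, the nodes having at least $r$ in-neighbors outside their own set either include one of the two sets entirely or number at least $s$. Throughout, $F\ge1$ is an integer. We use the following standard construction (cf.\ \cite{LZKS}).

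\begin{lemma}\label{lem:grow}
Suppose a graph contains a clique on at least $4F+1$ nodes, and the other nodes can be ordered so that each has at least $2F+1$ in-neighbors among the clique and the earlier nodes. Then the graph is $(2F+1)$-robust.
\end{lemma}

\begin{IEEEproof}
Take two disjoint nonempty sets. If one misses the clique, its earliest node has $2F+1$ in-neighbors outside it. Otherwise one of them contains at most half of the clique, and any of its clique nodes has this property.
\end{IEEEproof}

\section{Review of the Local Filtering Dynamics}\label{sec:review}

The nodes are divided into regular nodes $\R$ and adversarial nodes $\A$. Each $i\in\R$ has a convex function $f_i:\real\to\real$ with subgradients bounded by $L$ and a nonempty compact set of minimizers. Let $\mathcal{H}$ be the convex hull of all these minimizers. As in \cite{SG}, quadratic functions are understood to have their derivatives capped outside an interval containing $\mathcal H$ and the trajectory.

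At each time-step, node $i\in\R$ receives a value $x_j$ from each in-neighbor. Among the values strictly above its own, it discards the $F$ largest, or all of them if there are fewer than $F$. It treats the values strictly below its own symmetrically. With $\J_i$ the set of retained in-neighbors, it computes
\begin{equation}\label{eq:T}
T_i(x)=x_i+w(d_i,|\J_i|)\sum_{j\in\J_i}(x_j-x_i)
\end{equation}
and updates its state as
\begin{equation}\label{eq:LF}
x_i(t+1)=T_i(x(t))-\alpha_tg_i(t),
\end{equation}
where $g_i(t)\in\partial f_i(T_i(x(t)))$. The {\it weight rule} $w$ satisfies $w(d,k)>0$ and $kw(d,k)<1$. The step-sizes are positive and nonincreasing, with
$$
\alpha_t\to0,\qquad \textstyle\sum_t\alpha_t=\infty,\qquad \alpha_{t+1}/\alpha_t\to1 .
$$
Note that $T_i(ax+b\ones)=aT_i(x)+b$ for all $a,b\in\real$.

We always have $|\J_i|\ge d_i-2F$. If $|\J_i|>d_i-F$, every retained value equals $x_i$. Thus only the weights with $\max\{1,d-2F\}\le k\le d-F$ affect the dynamics.

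\begin{definition}
A weight rule is {\it fixed} on a graph if, for each in-degree $d$ of that graph, $w(d,k)$ is constant over this range of $k$. It is {\it redistributive} if $w(d,d-2F)>w(d,d-F)$ for some $d\ge2F+1$.
\end{definition}

The rule $w(d,k)=1/(d+1)$ is fixed; similar updates appear in robust gossip \cite{GDH}. The {\it equal-weight} rule $w(d,k)=1/(k+1)$, which averages the node's own value with the retained ones, is redistributive. The guarantees of \cite{SG} do not distinguish between them.

\begin{assumption}\label{as:graph}
One of the following holds.
\begin{enumerate}
\item The graph is $(2F+1)$-robust, and each regular node has at most $F$ adversarial in-neighbors, which may send arbitrary values.
\item The graph is $(F+1,F+1)$-robust, $|\A|\le F$, and each adversary broadcasts one value per time-step to all of its out-neighbors.
\end{enumerate}
\end{assumption}

Let $M(t)$ and $m(t)$ be the largest and smallest regular states at time $t$.

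\begin{proposition}[{\cite[Theorems VI.1, VI.4 and VII.1]{SG}}]\label{prop:SG}
Under Assumption~\ref{as:graph}, $M(t)-m(t)\to0$, and all limit points of the regular states lie in $\mathcal{H}$. The first conclusion also holds when the gradient terms are zero.
\end{proposition}

The regular nodes therefore share one {\it limit set}. It is a closed interval, since their increments tend to zero.

\section{Convergence Under Fixed Weights}\label{sec:fixed}

In this section the weight rule is fixed and Assumption~\ref{as:graph} holds. For a vector $x$ of regular states, let $T^+(x)$ be the vector of values \eqref{eq:T} when every adversary broadcasts $\max_ix_i$. Define $T^-(x)$ in the same way using $\min_ix_i$.

\subsection{The Drift of the Consensus Value}

\begin{lemma}\label{lem:mono}
The maps $T^\pm$ are order-preserving and positively homogeneous, commute with the addition of constants, and have only constant fixed points. Whatever the adversaries send, the values \eqref{eq:T} lie between $T^-(x)$ and $T^+(x)$.
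\end{lemma}

\begin{IEEEproof}
If $d_i\le F$ then $T_i=x_i$. Otherwise let $z_1\le\dots\le z_d$ be the values received by node $i$, and let $w=w(d,d-F)$. Then
\begin{equation}\label{eq:sorted}
T_i=x_i+w\sum_{k=1}^{d-F}(z_k-x_i)_+-w\sum_{k=F+1}^{d}(x_i-z_k)_+ .
\end{equation}
This is continuous and nondecreasing in each received value. Away from ties, its slope in $x_i$ is at least $1-(d-F)w>0$. Hence $T^\pm$ preserve order. Homogeneity and commutation with constants are inherited from \eqref{eq:T}.

Raising all adversarial values to a common large number $Z\ge\max_jx_j$ cannot decrease $T_i$. These values then occupy at most $F$ of the top ranks, so \eqref{eq:sorted} is independent of $Z$ and equals $T^+_i(x)$. The lower bound is symmetric. Finally, a nonconstant fixed point would contradict Proposition~\ref{prop:SG} with zero gradients.
\end{IEEEproof}

The existence statement in the next lemma is a case of the results of \cite{GG}; see also \cite[Theorem 3.1]{AGH}. We include a proof because we need a uniform bound.

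\begin{lemma}\label{lem:eig}
There is a constant $C_0$ such that, for each sign and each $r\in\real^{\R}$, there is a unique number $\chi^\pm(r)$ for which
\begin{equation}\label{eq:eig}
T^\pm(v)+r=v+\chi^\pm(r)\ones
\end{equation}
has a solution $v$. One can take $\|v\|\le C_0\|r\|$. Moreover,
\begin{equation}\label{eq:comp}
\min_i(r_i-r_i')\le\chi^\pm(r)-\chi^\pm(r')\le\max_i(r_i-r'_i).
\end{equation}
\end{lemma}

\begin{IEEEproof}
Let $S=T^\pm$, which is nonexpansive by Lemma~\ref{lem:mono}. If $\min_iu_i=0$, $\|u\|=1$ and $\beta\in[0,1]$, then $\beta S(u)\ne u$. Indeed, equality would force $\beta=1$ and give a nonconstant fixed point. By compactness and homogeneity there is a $C$ such that $\|u\|\le C\|\beta S(u)-u\|$ whenever $\min_iu_i=0$ and $\beta\in[0,1]$.

For $\beta<1$ the contraction $\beta S+r$ has a fixed point of norm at most $\|r\|/(1-\beta)$. Write it as $u_\beta+c_\beta\ones$, where the smallest entry of $u_\beta$ is zero. Then
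$$
\beta S(u_\beta)-u_\beta=(1-\beta)c_\beta\ones-r,\qquad (1-\beta)|c_\beta|\le\|r\| .
$$
Hence $\|u_\beta\|\le2C\|r\|$, and a subsequential limit as $\beta\to1$ solves \eqref{eq:eig}.

Now let $(v,\chi)$ and $(v',\chi')$ be solutions for $r$ and $r'$, and let $i$ maximize $v_i-v_i'$. Then $S_i(v)-S_i(v')\le v_i-v'_i$, so $\chi-\chi'\le r_i-r_i'$. By symmetry this gives \eqref{eq:comp} and uniqueness.
\end{IEEEproof}

\begin{lemma}\label{lem:drift}
Let $\|r\|\le L$ and $C_1=2C_0L$. If the regular states satisfy $x(t+1)\le T^\pm(x(t))+\alpha_tr$ for $s\le t<s'$, with one choice of sign, then
$$
M(s')\le M(s)+\chi^\pm(r)\sum_{t=s}^{s'-1}\alpha_t+C_1\alpha_s .
$$
If they satisfy the reverse inequality, then $m(s')\ge m(s)+\chi^\pm(r)\sum_{t=s}^{s'-1}\alpha_t-C_1\alpha_s$.
\end{lemma}

\begin{IEEEproof}
Take $v$ from Lemma~\ref{lem:eig} and set $\Phi(t)=\max_i(x_i(t)-\alpha_tv_i)$. Since $x(t)\le\Phi(t)\ones+\alpha_tv$, Lemma~\ref{lem:mono} and \eqref{eq:eig} give
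$$
x(t+1)\le\big(\Phi(t)+\alpha_t\chi^\pm(r)\big)\ones+\alpha_tv .
$$
Thus $\Phi(t+1)\le\Phi(t)+\alpha_t\chi^\pm(r)+(\alpha_t-\alpha_{t+1})\|v\|$. Sum over $t$ and use $|\Phi(t)-M(t)|\le\alpha_t\|v\|$. The second claim is symmetric.
\end{IEEEproof}

\subsection{An Exact Characterization of the Limit Sets}

Let $\D$ be the set of points at which every $f_i$ is differentiable; its complement is countable. For $y\in\D$, let $r(y)=(-f_i'(y))_{i\in\R}$ and $\psi^\pm(y)=\chi^\pm(r(y))$. By \eqref{eq:comp}, the functions $\psi^\pm$ are nonincreasing, positive to the left of $\mathcal H$, and negative to its right. Define
\begin{align*}
y^-&=\sup\{y\in\D\mid\psi^-(y)>0\},\\
y^+&=\inf\{y\in\D\mid\psi^+(y)<0\}.
\end{align*}

\begin{theorem}\label{thm:fixed}
Suppose the weight rule is fixed and Assumption~\ref{as:graph} holds. Then, for all initial values:
\begin{enumerate}
\item If $\A=\emptyset$, all states converge to a common limit.
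\item Under any attack, the limit set lies in $[y^-,y^+]$.
\item If the $f_i$ are strictly convex on $\mathcal H$, every nonempty closed subinterval of $[y^-,y^+]$ is the limit set of some attack in which all adversaries broadcast the same value. If also $\A=\emptyset$, then $y^-=y^+$, so the limit is independent of the initial values and step-sizes.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
We first claim that if $y\in\D$, $\psi^+(y)\le0$, and $m(t)\le y$ infinitely often, then $\limsup M(t)\le y$. By consensus, it suffices to consider times $t$ with $m(t)>y$. Let $s-1$ be the last earlier time with $m(s-1)\le y$. Then $s\to\infty$ as $t\to\infty$, and
$$
M(s)\le M(s-1)+L\alpha_{s-1}\le y+o(1).
$$
Between $s$ and $t$, all subgradients are evaluated to the right of $y$, so $-g\le r(y)$. Lemmas~\ref{lem:mono} and \ref{lem:drift} give $M(t)\le M(s)+C_1\alpha_s$, which proves the claim. Symmetrically, if $\psi^-(y)\ge0$ and $M(t)\ge y$ infinitely often, then $\liminf m(t)\ge y$.

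(i) Here $\psi^+=\psi^-$. If $\liminf m(t)<\limsup M(t)$, choose $y\in\D$ strictly between them. Whatever the sign of $\psi^+(y)$, one of the two claims is contradicted.

(ii) Let $\psi^+(y)<0$. If $m(t)>y$ eventually, Lemma~\ref{lem:drift} gives $M(t)\to-\infty$, which is absurd. So the claim applies, and $\limsup M(t)\le y^+$. The lower bound is symmetric.

(iii) By \eqref{eq:comp}, the functions $\psi^\pm$ are now strictly decreasing on $\D\cap\mathcal H$. This gives $y^-=y^+$ when $\A=\emptyset$. If $y^-=y^+$, the rest follows from (ii). Otherwise, given $[a,b]\subseteq[y^-,y^+]$, choose $a_k\to a$ and $b_k\to b$ in $\D\cap(y^-,y^+)$. Then $\psi^-(a_k)<0<\psi^+(b_k)$.

The adversaries alternate between two kinds of phases, each lasting at least one step. In the $k$th upward phase they broadcast $M(t)$ until $M(t)\ge b_k$. In the $k$th downward phase they broadcast $m(t)$ until $m(t)\le a_k$.

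After the first step of an upward phase, and until it ends, we have $M(t)<b_k$ and hence $x(t+1)\ge T^+(x(t))+\alpha_tr(b_k)$. By Lemma~\ref{lem:drift} the phase ends, and during it the states fall at most $o(1)$ below their starting level. Every upward phase after the first starts at a level at most $a+o(1)$. Since increments vanish, it stays below $b+o(1)$ and ends at $b+o(1)$. The symmetric statements hold for downward phases, so the limit set is $[a,b]$.
\end{IEEEproof}

In particular, for strictly convex functions, the ability to send different values to different neighbors produces no additional limit sets.

\begin{example}
In \cite[Example VII.2]{SG}, the graph is complete on five nodes and $F=1$. Three nodes hold $x^2$, one holds $(x-9)^2$, and one is malicious, so $\mathcal H=[0,9]$. Take a fixed weight $w$ and $v=(0,0,0,\Delta)$ with $\Delta>0$. Then $T^+(v)-v=w\Delta(1,1,1,-2)$ and $T^-(v)-v=w\Delta(0,0,0,-3)$. Solving \eqref{eq:eig} gives $\psi^+(y)=6-2y$ and $\psi^-(y)=-2y$. The adversary therefore controls exactly the interval $[0,3]$.
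\end{example}

\begin{remark}\label{rem:rational}
For strictly convex quadratic functions, $y^\pm$ is the unique $y$ for which $T^\pm(v)+r(y)=v$ has a solution. With rational data this is a finite disjunction of rational linear systems, so $y^\pm$ is rational and computable.
\end{remark}

\begin{remark}
The proof uses only consensus, the properties in Lemma~\ref{lem:mono}, and the fact that subgradients are evaluated in $[m(t),M(t)]$. It therefore also covers the equally weighted filter that always removes exactly $F$ values from each end, as in \cite{SV15}, on any graph where that filter guarantees consensus.
\end{remark}

\section{Lack of Convergence Under Redistributed Weights}\label{sec:osc}

Under a redistributive rule, $T_i$ is discontinuous. When neighbors rise past $x_i$ and are discarded, the lower values gain weight and $T_i$ drops. A node can thus act as a relay with hysteresis, and we show that two such relays in series produce an oscillator.

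\begin{theorem}\label{thm:osc}
Let the weight rule be redistributive and let $\epsilon\in(0,1)$. There are a $(2F+1)$-robust graph with $\A=\emptyset$ and strictly convex, continuously differentiable functions $f_i$, with bounded derivatives and minimizers in $(-1,1)$, such that for all $i$,
$$
\liminf_{t\to\infty}x_i(t)\le-1+\epsilon,\qquad\limsup_{t\to\infty}x_i(t)\ge1-\epsilon .
$$
This holds for all step-sizes as in Section~\ref{sec:review}, whenever nodes with the same function have the same initial value. For the equal-weight rule, the graph can be taken undirected.
\end{theorem}

The condition on initial values holds, for example, if all nodes start at zero or if each starts at its own minimizer.

In a $(2F+1)$-robust graph with at least two nodes, all in-degrees are at least $2F+1$. Theorems~\ref{thm:fixed} and \ref{thm:osc} thus give a necessary and sufficient condition.

\begin{corollary}
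Let $w(d,k)$ be nonincreasing in $k$. The adversary-free LF dynamics converge on every $(2F+1)$-robust graph, for all functions and initial values, if and only if $w(d,d-2F)=w(d,d-F)$ for all $d\ge2F+1$.
\end{corollary}

We first reduce Theorem~\ref{thm:osc} to three properties of a switch, and then construct the directed and undirected networks.

\subsection{A Sufficient Condition for Oscillation}

The network consists of a few {\it classes} of $N$ nodes each, with $N$ large. The nodes of a class have the same function and the same number of in-neighbors in each class, so their states remain equal. One class $\cO$ is a clique, with state $y(t)$. All other neighbor counts are independent of $N$.

For a class $\cX$, let $u_\cX(t)=(x_\cX(t)-y(t))/\alpha_t$, and call $\rho_\cX=-f_\cX'$ its {\it pull}. With $\gamma=(y(t+1)-y(t))/\alpha_t$, the dynamics become
\begin{align}
\gamma&=T_\cO(u)+\rho_\cO\big(y+\alpha_tT_\cO(u)\big),\label{eq:slow}\\
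\frac{\alpha_{t+1}}{\alpha_t}u_\cX^+&=T_\cX(u)+\rho_\cX\big(y+\alpha_tT_\cX(u)\big)-\gamma .\label{eq:fast}
\end{align}
From here on, a superscript $+$ on a variable denotes its value at time $t+1$.

In both constructions there will be a number $\omega\in(0,1/N]$ and a weighted maximum norm $\|\cdot\|_*$ on the coordinates $\cX\ne\cO$ such that
\begin{equation}\label{eq:contract}
\|T(u)\|_*\le\kappa\|u\|_*,\qquad|T_\cO(u)|\le c\,\omega\|u\|_* ,
\end{equation}
where the norm, $\kappa<1$ and $c$ are independent of $N$.

Fix $1-\epsilon=a_1<a_2<a_3<a_4<a_5<1$. For $\cX\neq\cO$ we will prescribe a continuous nonincreasing {\it nominal pull} $\rho^0_\cX$ on $[-a_5,a_5]$, independent of $N$. Extend it to a continuous nonincreasing function on $\real$ with $\rho_\cX^0(-1)>0>\rho^0_\cX(1)$, increasing its supremum norm by at most one. The actual pulls are
$$
\rho_\cX(x)=\rho_\cX^0(x)-\frac{\tanh x}{N},\qquad\rho_\cO(x)=-\omega\phi(x).
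$$
Here $\phi$ is bounded, continuous, strictly increasing and independent of $N$, with
$$
\theta_-<\phi(-a_3)<\phi(a_3)<\theta_+,\qquad\pm\phi(\pm a_4)>C+1 .
$$
The constants $\theta_-<\theta_+$ are specified in each construction, and $C>0$ comes from the next lemma. The resulting functions have all the properties stated in Theorem~\ref{thm:osc}.

\begin{lemma}\label{lem:apriori}
Assume \eqref{eq:contract}, and let $R_0=\|(\sup|\rho^0_\cX|)_{\cX\ne\cO}\|_*$. One can choose $C$ so that, for all large $N$, eventually $\|u\|_*\le R_0/(1-\kappa)+1$, $|y|<a_5$, and
\begin{equation}\label{eq:approx}
u_\cX^+=T_\cX(u)+\rho_\cX^0(y)+O(1/N),\qquad\cX\ne\cO .
\end{equation}
\end{lemma}

\begin{IEEEproof}
For any bounded $\phi$, \eqref{eq:slow}--\eqref{eq:contract} give
$$
\|u^+\|_*\le(1+o(1))\Big(\big(\kappa+O(\tfrac1N)\big)\|u\|_*+R_0+O(\tfrac1N)\Big).
$$
This proves the bound on $u$ for large $N$. That bound does not depend on $\phi$, so we may set $C=c(R_0/(1-\kappa)+1)$. Eventually $|T_\cO(u)|\le C\omega$. Then $\gamma\le-\omega$ whenever the evaluation point in \eqref{eq:slow} is at least $a_4$, and $\gamma\ge\omega$ whenever it is at most $-a_4$. Since $\alpha_t\to0$ and $\sum\alpha_t=\infty$, we obtain $\limsup|y|\le a_4$. Finally, $\gamma=O(1/N)$, and \eqref{eq:approx} follows from \eqref{eq:fast} and uniform continuity.
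\end{IEEEproof}

\begin{lemma}\label{lem:switch}
In the setting of Lemma~\ref{lem:apriori}, suppose a sequence $b(t)\in\{0,1\}$ has the following properties.
\begin{enumerate}
\item If $b=0$ eventually, then eventually $T_\cO(u)\ge\omega\theta_+$ and $y<a_2$.
\item If $b=1$ eventually, then eventually $T_\cO(u)\le\omega\theta_-$ and $y>-a_2$.
\item If $y\le a_1$ eventually, or if $y\ge-a_1$ eventually, then $b$ is eventually constant.
\end{enumerate}
Then every state has $\liminf\le-a_1$ and $\limsup\ge a_1$.
\end{lemma}

\begin{IEEEproof}
Suppose $b=0$ eventually. Then $\gamma\ge\omega(\theta_+-\phi(a_3))>0$ whenever the evaluation point in \eqref{eq:slow} is at most $a_3$. Hence $\liminf y\ge a_3$, contradicting (i). Likewise, $b$ is not eventually $1$. By (iii), each of $y>a_1$ and $y<-a_1$ holds infinitely often. Since $u$ is bounded, all states are within $o(1)$ of $y$.
\end{IEEEproof}

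Given $p_-<p_0<p_+$, we let $\pi$ denote a continuous nonincreasing function equal to $p_+$ on $(-\infty,-a_2]$, to $p_0$ on $[-a_1,a_1]$, and to $p_-$ on $[a_2,\infty)$.

\subsection{A Directed Network for Every Redistributive Rule}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:osc}, general case}
Choose $d\ge2F+1$ such that, with $k=d-2F$, the weight $w_0=w(d,k)$ exceeds $w_1=w(d,k+F)$. Set
$$
\lambda=\frac{w_0}{w_1},\quad q=\frac{k}{k+F},\quad\mu=(F+1)\,w(2F+1,F+1).
$$
Since $\lambda>1$, we can choose $\ell_0\in(0,1)$ with $B:=q\lambda+(1-q)\ell_0>1$. We then choose $z_0>0$ so large that $h_0:=\lambda(\ell_0+z_0)-z_0$ satisfies $qh_0\ge\lambda+2$. Let $(p_-,p_0,p_+)=(0,1,h_0+1)$ and $1<\theta_-<\theta_+<B$. The classes are as follows.
\begin{center}
\begin{tabular}{c|l|l}
class & in-neighbors & nominal pull\\\hline
$\cO$ & rest of $\cO$, $F+1$ in $\cQ$ & \\
$\cP$ & $2F+1$ in $\cO$ & $\mu\pi(x)$\\
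$\cZ$ & $2F+1$ in $\cO$ & $-\mu z_0$\\
$\cS$ & $d-F$ in $\cZ$, $F$ in $\cP$ & $kw_0(\ell_0+z_0)$\\
$\cQ$ & $d-F$ in $\cO$, $F$ in $\cS$ & $kw_0$
\end{tabular}
\end{center}
The graph is $(2F+1)$-robust by Lemma~\ref{lem:grow}.

We have $T_\cO(u)=\omega u_\cQ$ with $\omega=w(N+F,N)<1/N$. Every other class places a total weight of at least some $\eta>0$, independent of $N$, on classes listed before it. Thus \eqref{eq:contract} holds with $\kappa=1-\eta/2$ and
$$
\|u\|_*=\max\{|u_\cP|,\,|u_\cZ|,\,|u_\cS|/2,\,|u_\cQ|/4\}.
$$

Write $\delta=1/N$. All estimates below hold eventually, for large $N$. Since $T_\cX(u)=(1-\mu)u_\cX$ for $\cX=\cP,\cZ$, and $y^+-y\to0$, equation \eqref{eq:approx} gives
$$
u_\cP=\pi(y)+O(\delta),\qquad u_\cZ=-z_0+O(\delta).
$$

{\it The relay equations.} Each of $\cS$ and $\cQ$ has $d-F$ in-neighbors at a {\it base} level $z$, constant up to $O(\delta)$, and $F$ in-neighbors at a {\it reference} level $p$. Suppose $p>z$ eventually. This holds for $\cS$, and will hold for $\cQ$ in the cases where we use it.

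While the relay's own level $u$ is below $z$, averaging does not lower it and its constant positive pull raises it. Once $u\ge z$, the pull keeps it there. So eventually $u\ge z$, and
\begin{equation}\label{eq:relay}
u^+=u+O(\delta)+\begin{cases}kw_0(\ell-u),&u<p,\\ kw_1(h-u)+Fw_1(p-u),&u\ge p.\end{cases}
\end{equation}
Here $(\ell,h)=(\ell_0,h_0)$ for $\cS$ and $(\ell,h)=(1,\lambda)$ for $\cQ$. Call the two cases {\it low} and {\it high}. Up to the error term, each is an increasing contraction in $u$. Their fixed points are $\ell$ and $qh+(1-q)p$, respectively.

Suppose $p^+=p+O(\delta)$. Evaluating each case at $u=p$ shows that the low case is absorbing if $p-\ell$ is bounded below by a positive constant independent of $N$. The high case is absorbing if the same is true of $h-p$.

We now verify Lemma~\ref{lem:switch} with $b=[u_\cS\ge u_\cP]$.

(i) If $\cS$ is eventually low, then $u_\cP>u_\cS=\ell_0+O(\delta)$. This excludes $y\ge a_2$, where $\pi=0$. The reference of $\cQ$ is $\ell_0+O(\delta)\in(0,1)$. Thus $\cQ$ cannot stay low, since it would approach $1$, and its high case is absorbing. Hence $u_\cQ=B+O(\delta)\ge\theta_+$.

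(ii) If $\cS$ is eventually high, the term $Fw_1(p-u)$ in \eqref{eq:relay} is nonpositive, so $u_\cP\le u_\cS\le h_0+O(\delta)$. This excludes $y\le-a_2$, where $\pi=h_0+1$. Since $u_\cP\ge-O(\delta)$, we also have $u_\cS\ge qh_0-O(\delta)>\lambda+1$. In both of its cases, $\cQ$ satisfies
$$
(u_\cQ^+-\lambda)_+\le(1-kw_1)(u_\cQ-\lambda)_++O(\delta).
$$
So $u_\cQ\le\lambda+O(\delta)<u_\cS$. Thus $\cQ$ is eventually low, and $u_\cQ=1+O(\delta)\le\theta_-$.

(iii) If $y\le a_1$ eventually, then $u_\cP\ge1-O(\delta)$. As $\ell_0<1$, the low case of $\cS$ is absorbing. If $y\ge-a_1$ eventually, then $u_\cP\le1+O(\delta)$. As $h_0>1$, the high case is absorbing. Either way, $b$ is eventually constant.
\end{IEEEproof}

\subsection{An Undirected Network for Equal Weights}

In an undirected graph each relay acts back on its reference. We make this effect negligible by using large degrees.

\begin{IEEEproof}[Proof of Theorem~\ref{thm:osc}, undirected case]
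Let $k$ be large in terms of $F$. We use classes $\cO,\cP,\cS,\cR,\cQ,\cU,\cW$. Join $\cO$ to $\cQ$ by a $k^3$-regular bipartite graph, and to each of the other five classes by a $k$-regular one. Join each of the pairs
$$
\cP\cS,\ \cS\cR,\ \cR\cQ,\ \cU\cP,\ \cU\cR,\ \cU\cQ,\ \cW\cP,\ \cW\cR
$$
by an $F$-regular bipartite graph. By Lemma~\ref{lem:grow} the graph is $(2F+1)$-robust. Define the levels
$$
\bar u_\cP=\bar u_\cS=1,\quad\bar u_\cR=\bar u_\cQ=-10,\quad\bar u_\cU=-\bar u_\cW=20 .
$$
When $u$ is close to $\bar u$, the filter acts as follows.
\begin{itemize}
\item Nodes of $\cO,\cP,\cR$ discard $F$ nodes of $\cU$ and $F$ of $\cW$.
\item Nodes of $\cU$ discard their $F$ lowest neighbors, and nodes of $\cW$ their $F$ highest.
\item Nodes of $\cS$ discard $\cR$, and retain $\cP$ if and only if $u_\cS\ge u_\cP$.
\item Nodes of $\cQ$ discard $\cU$, and retain $\cR$ if and only if $u_\cQ\le u_\cR$.
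\end{itemize}
Let $T^0$ be the averaging map just described, but with $\cS$ always discarding $\cP$ and $\cQ$ always discarding $\cR$. The nominal pull of $\cX$ is the constant $\bar u_\cX-T^0_\cX(\bar u)$, with two modifications. For $\cP$ we add $\frac Fk\pi(x)$, where $(p_-,p_0,p_+)=(-1,\frac12,2)$. For $\cR$ we subtract $F^2/(2k^2)$.

In the rest of this proof, implied constants depend only on $F$. A node outside $\cO$ retains at least $k-2F$ nodes of $\cO$ and at most $4F$ others. Hence \eqref{eq:contract} holds for large $N$ with the maximum norm, $\kappa=O(1/k)$, and $\omega=1/(N+k^3+5k-2F)$. Take $N$ so large that the error in \eqref{eq:approx} is at most $k^{-5}$.

Lemma~\ref{lem:apriori} gives $u=O(1)$, and then $e:=u-\bar u=O(1/k)$. So the filter eventually acts as listed. Substituting into \eqref{eq:approx} gives $e_\cU,e_\cW,e_\cR=O(k^{-2})$ and $e_\cQ=O(k^{-3})$. Substituting once more, with $b=[u_\cS\ge u_\cP]$, gives
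\begin{align*}
e_\cP^+&=\tfrac Fk\,\pi(y)+O(k^{-2}),\\
e_\cS^+&=\tfrac Fk\,b+O(k^{-2}),\\
e_\cR^+&=\tfrac Fk\,e_\cS-\tfrac{F^2}{2k^2}+O(k^{-3}),\\
e_\cQ^+&=-\tfrac{10F}{k^3}\,[e_\cQ\le e_\cR]+O(k^{-4}).
\end{align*}

The first two lines give $b^+=[\,b-\pi(y)+O(1/k)\ge0\,]$. Thus $y\ge a_2$ forces $b^+=1$, and $y\le-a_2$ forces $b^+=0$. The value $0$ is absorbing while $y\le a_1$, and the value $1$ is absorbing while $y\ge-a_1$. This verifies all the conditions of Lemma~\ref{lem:switch} except the bounds on $T_\cO$.

For those, let $\Sigma=T_\cO(\bar u)/\omega$, which is independent of $N$. We have
$$
T_\cO(u)/\omega=\Sigma+ke_\cP+ke_\cS+k^3e_\cQ+O(1/k).
$$
If $b$ is eventually constant, then $e_\cR=(b-\frac12)F^2/k^2+O(k^{-3})$, and so $[e_\cQ\le e_\cR]=b$. Therefore
$$
T_\cO(u)/\omega=\Sigma+F\big(\pi(y)-9b\big)+O(1/k).
$$
Since $-1\le\pi\le2$, the required bounds hold with $\theta_+=\Sigma-2F$ and $\theta_-=\Sigma-6F$.
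\end{IEEEproof}

\section{Undecidability of Convergence Under Equal Weights}\label{sec:undec}

One might hope to keep the equal-weight rule and test a given network for convergence. We now show that no such test exists, even for the simplest objective functions.

\begin{definition}
An {\it averaging instance} consists of a $(2F+1)$-robust graph and rational numbers $c_i$ and $x_i(0)$. Its trajectory is given by the LF dynamics with $\A=\emptyset$, equal weights, $f_i(x)=\frac12(x-c_i)^2$, and $\alpha_t=1/(t+2)$.
\end{definition}

The optimization problem here is simply to average the $c_i$. With rational fixed weights, the same data would lead to a rational limit, by Theorem~\ref{thm:fixed} and Remark~\ref{rem:rational}.

\begin{theorem}\label{thm:univ}
Fix $F\ge1$. Given a program that computes a sequence of rational numbers $r_n\in[0,1]$, one can effectively construct an averaging instance such that, for all $i$,
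$$
\liminf_{t}x_i(t)=\liminf_nr_n,\quad\limsup_tx_i(t)=\limsup_nr_n .
$$
The in-degrees are bounded by a constant depending only on $F$.
\end{theorem}

The construction is given in the Appendix. A real number is {\it limit-computable} if it is the limit of a computable sequence of rationals. An uncomputable example is $\sum4^{-e}$, summed over the indices $e$ of halting programs.

\begin{corollary}
Fix $F\ge1$.
\begin{enumerate}
\item A real number is the limit of an averaging instance if and only if it is limit-computable.
\item Deciding whether an averaging instance converges is $\Pi_3^0$-complete. In particular, it is undecidable even with an oracle for the halting problem.
\end{enumerate}
\end{corollary}

\begin{IEEEproof}
Trajectories are computable sequences of rational vectors. This gives necessity in (i) and, by the Cauchy criterion, membership in $\Pi^0_3$. For sufficiency in (i), translate the number into $[0,1]$ by an integer, clip its approximations to $[0,1]$, apply Theorem~\ref{thm:univ}, and translate the instance back.

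Every $\Pi_3^0$ statement can be effectively put in the form ``$W_k$ is finite for every $k\ge1$,'' with uniformly computably enumerable sets $W_k$ \cite{Soare}. Enumerate these sets in parallel. Output $0$ after each step of the enumeration, and also output $1/k$ whenever a new element enters $W_k$. This sequence converges if and only if every $W_k$ is finite. Theorem~\ref{thm:univ} completes the reduction.
\end{IEEEproof}

\section{Directions for Future Research}\label{sec:future}

Returning discarded weight to a node's own state preserves the consensus and safety guarantees of local filtering. It also ensures convergence in the absence of adversaries, and allows their reach to be determined exactly. Redistributing that weight can destroy convergence.

Our negative results leave three questions open. Theorem~\ref{thm:osc} assumes that identical nodes start at identical values, and we have not shown that some network oscillates from every initial condition. Theorem~\ref{thm:univ} uses directed graphs and exact arithmetic, and we do not know whether it holds on undirected graphs. Finally, our networks are specially designed, and it would be useful to know whether the equal-weight dynamics converge on complete or random graphs.

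\appendices
\section{Proof of Theorem~\ref{thm:univ}: Simulating Counter Machines}

We pass from the program to a counter machine, then to a network of gates, then to a system of signals, and finally to an averaging instance. Each step is effective.

\subsection{From Programs to Gates}

A {\it counter machine} has a finite control and finitely many nonnegative integer counters. In one step it tests which counters are zero, changes its control state, and changes each counter by $-1$, $0$ or $1$. Its control state after $m$ steps includes an output bit $\beta_m$. Such machines compute all computable functions \cite{Minsky}. Write $\bar\beta_m=\frac1m\sum_{j=1}^m\beta_j$.

\begin{lemma}\label{lem:density}
There is a counter machine for which $\bar\beta_m$ has the same lower and upper limits as $r_n$.
\end{lemma}

\begin{IEEEproof}
Write $r_n=p_n/q_n$ with $q_n\ge n$. The machine works in stages and records the length $\tau_n$ of stage $n$ in a counter. During stage $n$ it repeatedly outputs a block of $p_n$ ones and $q_n-p_n$ zeros, with bounded overhead per block, by moving these two numbers back and forth between counters. In parallel, on other counters, it computes $p_{n+1}$ and $q_{n+1}-p_{n+1}$, and then waits at least $n\tau_{n-1}+q_{n+1}^2$ steps. The stage ends at the next block boundary, where the two sets of counters exchange roles.

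Blocks in stage $n$ have density $r_n+O(1/n)$, and the block in progress at step $m$ has length $O(\sqrt m)$. So every limit point of $\bar\beta_m$ lies between $\liminf r_n$ and $\limsup r_n$. Since $\tau_n\ge n\tau_{n-1}$, the average at the end of stage $n$ is $r_n+o(1)$.
\end{IEEEproof}

Fix a rational $\kappa\in(0,\frac13]$. A {\it gate network} is a finite collection of variables in $[-1,1]$, with rational initial values, that are updated synchronously. Each variable is updated by one of the expressions
$$
\kappa\sigma,\qquad\kappa\min\{a,b\},\qquad[\sigma\ge0].
$$
Here $a,b$ are variables, and $\sigma$ is a signed sum of at most three terms, each a variable or the constant $1$. We call these {\it linear}, {\it minimum} and {\it threshold} gates.

\begin{lemma}\label{lem:gates}
For every counter machine there are a gate network, an integer $D$, and a threshold gate whose value at time $n$ is $\beta_{\lceil n/D\rceil}$.
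\end{lemma}

\begin{IEEEproof}
Encode the control state by bits, and the counters $n_j$ by numbers $\nu_j=2^{-n_j}\nu_0$, where $\nu_0\in(0,1]$ is also stored. The zero test is $[\nu_j-\nu_0\ge0]$, and the NAND of bits $b,b'$ is $[1-b-b'\ge0]$. A bit is passed to the next layer by $[b-1\ge0]$, and a number by $\kappa\nu$. So a layered circuit can compute the next control state and the counter changes $\Delta_j$.

Given a bit $b$ and $\nu\in(0,1]$, two layers compute
$$
\kappa\big(\kappa\nu+\kappa\min\{\nu,b\}\big)=\kappa^22^b\nu .
$$
Using this twice, multiply $\nu_j$ by $2^{1-\Delta_j}$ and $\nu_0$ by $2$. We obtain a layered circuit of some depth $D$ that maps a code of a configuration to a code of the next one. The common factor $\kappa^D$ does not affect the encoding.

Identify the output layer with the input layer. Initialize it with a code of the initial configuration, and initialize the other layers with the values that the circuit computes from this code. At time $n$, the input layer then encodes configuration $\lceil n/D\rceil$.
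\end{IEEEproof}

\subsection{From Gates to Signals}

Let $K\ge4F+8$ be a multiple of $4$. A {\it signal system} is a finite collection of bounded rational sequences, including a distinguished {\it output} $o$ with $|o|\le1$. Each signal $z$ obeys one of the following rules, where $c$ is a rational constant and $a,b$ are other signals. The stated side conditions must hold at all times.

\smallskip\noindent{\bf(A)} $z^+=\ell+c$. Here $\ell$ is a linear combination of signals whose coefficients are integer multiples of $1/K$, with absolute values summing to at most $\frac12$.

\smallskip\noindent{\bf(M)} $z^+=\frac1K\min\{a,b\}+c$, where $a,b>\max\{|z|,|o|\}$.

\smallskip\noindent{\bf(C)} For a constant $\lambda\in\{0,\frac12\}$,
$$
z^+=-\lambda z+c+[z\ge a]\,\frac{a+\lambda z}{K+1},
$$
where $z>0$, $a>|o|$, and $o=0$ whenever $z\ge a$. We say that $z$ {\it fires} when $z\ge a$.

\begin{lemma}\label{lem:signals}
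There is a $K$, depending only on $F$, such that for every counter machine there are an integer $D$ and a signal system with $o(4n)=\beta_{\lceil n/D\rceil}$, and $o(t)=0$ when $4\nmid t$.
\end{lemma}

\begin{IEEEproof}
All congruences are modulo $4$.

{\it A clock.} Let $\Gamma=\frac{20}3(K+1)$. Let $\xi$ obey (C) with $\lambda=\frac12$, $c=\frac32\Gamma-5$ and $a=\zeta$, where $\zeta^+=\frac12\xi+\frac12\Gamma$. The deviations $\hat\xi=\xi-\Gamma$ and $\hat\zeta=\zeta-\Gamma$ satisfy
$$
\hat\xi^+=-\frac{\hat\xi}2-5+[\hat\xi\ge\hat\zeta]\Big(10+\frac{\hat\zeta+\hat\xi/2}{K+1}\Big),\qquad\hat\zeta^+=\frac{\hat\xi}2 .
$$
With $1/(K+1)$ replaced by zero, this system has the periodic orbit
$$
(\hat\xi,\hat\zeta)=(-6,1),\ (-2,-3),\ (6,-1),\ (2,3),
$$
which fires at $t\equiv1,2$. Prescribing this firing pattern turns the periodicity condition into a rational linear system. It is nonsingular in the limit $K\to\infty$, where the linear part of each step has eigenvalues $-\frac12$ and $0$. For large $K$ its solution is therefore within $\frac14$ of the orbit above, and so it does follow the prescribed pattern.

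Fix such a $K$, start on this orbit, and multiply both signals and their constants by $4K^2$. Then $\frac14(\xi(t)-\xi(0))$ is zero for $t\equiv0$ and at least $3K^2$ otherwise. Both clock signals exceed $1$.

{\it The gates.} Apply Lemma~\ref{lem:gates} with $\kappa=K^{-4}$. We replace each gate by signals $z_1,\dots,z_4$ such that $|z_4|\le1$ at all times and $z_4(4n)$ is the value of the gate at time $n$. These properties are verified by induction on time. Below, $\sigma,a,b$ are formed from the signals $z_4$ of the input gates, and $z_4(0)$ is the initial value of the gate.

For a linear gate, take $z_1^+=\sigma/K$ and $z_{j+1}^+=z_j/K$ for $j=1,2,3$, with $z_1,z_2,z_3$ initially zero.

For a minimum gate, use an extra signal $\tilde z_1$ and take
$$
z_1^+=3+\frac aK,\quad\tilde z_1^+=3+\frac bK,\quad z_2^+=\frac{\min\{z_1,\tilde z_1\}-3}K,
$$
followed by $z_3^+=z_2/K$ and $z_4^+=z_3/K$. Initially $z_1=\tilde z_1=3$ and $z_2=z_3=0$. The side condition of (M) holds since $z_1,\tilde z_1\ge2$ and $|z_2|\le1$.

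For a threshold gate, let $\Lambda=(K+1)K^2+1$ and take
\begin{align*}
z_1^+&=\Lambda-\sigma/K+\tfrac14(\xi-\xi(0)),\\
z_2^+&=\Lambda+[z_2\ge z_1]\,z_1/(K+1),\\
z_3^+&=\big(\min\{z_2,\Lambda+K^2\}-\Lambda\big)/K,\\
z_4^+&=z_3/K .
\end{align*}
These rules have types (A), (C), (M) and (A); the constant $\Lambda+K^2$ is itself a signal of type (A). Initially $z_1=\Lambda+2K^2$, $z_2=\Lambda$ and $z_3=0$.

We have $z_1\ge\Lambda+2K^2$ for $t\not\equiv1$, and $|z_1-\Lambda|\le1$ for $t\equiv1$. Inductively, $\Lambda\le z_2<\Lambda+2K^2$, and $z_2$ can fire only at $t\equiv1$. At time $4n+1$ we thus have $z_2=\Lambda$, and it fires if and only if $\sigma(4n)\ge0$. If it fires, then $z_2(4n+2)\ge\Lambda+K^2$, so $z_3(4n+3)=K$ and $z_4(4n+4)=1$. At all other positive times, $z_3$ and $z_4$ vanish. The side condition of (M) holds since $\Lambda>K$.

Let $o$ be the signal $z_4$ of the threshold gate in Lemma~\ref{lem:gates}. It vanishes unless $t\equiv0$, and no signal fires at those times. So the side conditions of (C) hold as well.
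\end{IEEEproof}

\subsection{From Signals to Local Filtering}

In an averaging instance, $x(t+1)=\big((t+1)T(x(t))+c\big)/(t+2)$, where $c$ is the vector of the $c_i$. By homogeneity, the scaled states $X(t)=(t+1)x(t)$ therefore satisfy
\begin{equation}\label{eq:scaled}
X(t+1)=T(X(t))+c .
\end{equation}

\begin{lemma}\label{lem:realize}
For every signal system there is an averaging instance, with in-degrees below $K+2F$, in which every node satisfies
$$
X_i(t)=Y(t)+O(1),\qquad Y(t):=\frac1K\sum_{s<t}o(s).
$$
\end{lemma}

\begin{IEEEproof}
Call $X_i-Y$ the {\it offset} of node $i$. Let the integer $B$ bound the absolute values of all signals; such a bound is explicit in Lemma~\ref{lem:signals}. The network has the following nodes:
\begin{itemize}
\item $K-1$ {\it ground} nodes, with offset $0$;
\item $F$ {\it ceilings}, with offsets above $B$, and $F$ {\it floors}, with offsets below $-B$;
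\item for each signal $z$, a class $\langle z\rangle$ of $K$ nodes with offset $z(t)$, and a class $\langle-z\rangle$ of $K$ nodes with offset $-z(t)$.
\end{itemize}
We initialize the nodes accordingly and show that \eqref{eq:scaled} preserves these offsets.

A ceiling has $2F+1$ ground in-neighbors and $c_i=B+2$. Its offset obeys $u^+=u/(F+2)+B+2-o/K$, so it stays bounded and above $B$. Floors are symmetric.

A ground node has $c_i=0$. Its in-neighbors are the other ground nodes, one node of $\langle o\rangle$, and all ceilings and floors. It discards the ceilings and floors, and so moves to $Y+o/K=Y^+$.

A node of $\langle z\rangle$ has $c_i$ equal to the constant $c$ in the rule for $z$. Its in-neighbors always include all floors, one node of $\langle-z\rangle$, and one designated node of $\langle o\rangle$. The floors are discarded. The node of $\langle-z\rangle$ cancels the node's own offset in the average, and the designated node supplies the increment of $Y$. The remaining in-neighbors depend on the rule.

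For (A), add all ceilings. For each term $\frac jKa$ of $\ell$, add $|j|$ nodes of $\langle a\rangle$ if $j>0$, or of $\langle-a\rangle$ if $j<0$. Then add ground nodes until there are $K-1$ in-neighbors besides ceilings and floors. The node averages $K$ values and obtains $Y+o/K+\ell=Y^++\ell$.

For (M), add $F-1$ ceilings, one node from each of $\langle a\rangle$ and $\langle b\rangle$, and $K-4$ ground nodes. By the side condition, the node discards the ceilings and the larger of $a,b$. It averages $K$ values and obtains $Y^++\frac1K\min\{a,b\}$.

For (C), use the wiring of (A) with $\ell=-\lambda z$, but replace one ceiling by a node of $\langle a\rangle$. By the side conditions, this is the highest in-neighbor apart from the ceilings. If $z<a$, it is discarded and the average is $Y^+-\lambda z$. If $z\ge a$, only the $F-1$ ceilings lie strictly above the node, so it is retained. In that case $o=0$, and the average of the $K+1$ values is
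$$
Y+\frac{a-K\lambda z}{K+1}=Y^+-\lambda z+\frac{a+\lambda z}{K+1}.
$$
In each case, adding $c_i$ gives the offset $z^+$.

The class $\langle-z\rangle$ is wired symmetrically. All signs of classes and of $c$ are reversed, and ceilings are exchanged with floors, except that the designated node remains in $\langle o\rangle$. The same calculation applies because the side conditions involve only $|o|$.

Each node uses at most $K/2+2\le K-1$ nodes from any signal class, so its in-neighbors can be chosen distinct from each other and from itself. Every non-ground node has at least $2F+1$ ground in-neighbors, since $K/2-3\ge2F+1$. By Lemma~\ref{lem:grow} the graph is $(2F+1)$-robust.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:univ}]
Apply Lemmas~\ref{lem:signals} and \ref{lem:realize} to the machine of Lemma~\ref{lem:density}. With $m=\lfloor t/(4D)\rfloor$, we have $Y(t)=\frac DKm\bar\beta_m+O(1)$. Hence
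$$
x_i(t)=\frac{X_i(t)}{t+1}=\frac{\bar\beta_m}{4K}+O(1/t).
$$
Multiplying all $c_i$ and $x_i(0)$ by $4K$ gives the required instance.
\end{IEEEproof}

\end{document}
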